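# Less Than One Eigenvector per Constraint: Sparse Solutions to Semidefinite Programs with Few Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semidefinite feasibility over matrices of trace one, with $m$ constraints of spectral norm at most one and additive error $\varepsilon$. A cutting plane method with a Lanczos oracle solves this problem with $\tilde O(m/\sqrt\varepsilon)$ matrix-vector products, the cost of about one eigenvector computation per constraint. We show that this is not optimal. For $m\le 1/\varepsilon^2$ and any fixed $\delta>0$, a randomized algorithm in exact arithmetic finds a solution of rank at most $\sqrt{2m+2}$, or a proof of infeasibility, with $\tilde O(m^{3/4+\delta}/\sqrt\varepsilon)$ products. For $m\le1/\varepsilon$, another choice of parameters uses only $\tilde O(m^{1/2+\delta}/\sqrt\varepsilon)$ passes over the input. We also show that finding a solution requires $\Omega(\sqrt{m/\varepsilon})$ products when $m$ is at most a small multiple of $1/\varepsilon$ and the dimension is at least $\sqrt{m/\varepsilon}$.

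## 1 Introduction

This paper gives a faster algorithm for semidefinite programs (SDPs) with very large matrices and comparatively few constraints. The algorithm accesses the $n\times n$ constraint matrices only by multiplying them with vectors. Its solutions are sparse in the sense of Hazan [Haz08]: they have low rank and are returned in factored form.

Hazan's solver adds one approximate eigenvector to the solution per iteration. For general SDPs it uses $\tilde O(1/\varepsilon^2)$ eigenvectors and $\tilde O(\varepsilon^{-3.5})$ products. Later first-order methods need $\tilde O(\varepsilon^{-2.5})$ products [GH16, CDST19]. Alternatively, one can run a cutting plane method on the $m$ dual variables, with an eigenvector computation as the separation oracle [Vai96, AHK05, LSW15]. With the Lanczos method this takes $\tilde O(m/\sqrt\varepsilon)$ products. To our knowledge, this is the best published bound with polylogarithmic dependence on $n$ when $m\le1/\varepsilon^2$. Recent interior point methods [SZ26] and sublinear algorithms [BDGV26] use other kinds of access to the input.

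Neither factor in $m/\sqrt\varepsilon$ can be improved separately. Black-box convex feasibility in dimension $m$ needs $\Omega(m)$ oracle calls [NY83], and an $\varepsilon$-accurate eigenvector needs $\tilde\Omega(1/\sqrt\varepsilon)$ products [SAR18, BHSW20]. Nevertheless, their product can be improved. For $m\le1/\varepsilon^2$ we use $\tilde O(m^{3/4+\delta}/\sqrt\varepsilon)$ products, and for $m\le1/\varepsilon$ we can instead use $\tilde O(m^{1/2+\delta}/\sqrt\varepsilon)$ passes (Theorem 2).

Our algorithm still makes $\tilde O(m)$ cuts, but finds each with an eigenvector computation of much lower accuracy than $\varepsilon$. This computation is applied to a Schur complement of the dual matrix, in which violations near a chosen subspace are magnified. A multiplicative weights iteration chooses the subspaces. Because every cut is valid for the original problem, one cutting plane run serves all the subspaces. Recursion over the accuracy then makes most of the subspaces cheap to construct as well.

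The ingredients have earlier sources. Schur complement deflation is used in conjugate gradient methods [Nic87], and subspace models of eigenvalue constraints in the spectral bundle method [HR00]. Our potential function is that of matrix multiplicative weights [TRW05, AK07]. Multiplicative weights and cutting planes were combined, to handle constraints of high width, in [AHK05]. The sampling step is a positive semidefinite form of the Hutch++ estimator [MMMW21], a form also used in [SZ26]. What we add is the use of deflation to obtain accurate constraints from coarse cuts, together with the recursion.

### 1.1 The cost of sparse solutions

By the Barvinok–Pataki bound [Bar95, Pat98], a feasible program has a solution of rank $O(\sqrt m)$. In Hazan's algorithm one unit of rank costs one eigenvector computation. At that price, a solution of rank $O(\sqrt m)$ would cost $\tilde O(\sqrt{m/\varepsilon})$ products, while the cutting plane method pays $\sqrt m$ times more.

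We show that $\Omega(\sqrt{m/\varepsilon})$ products are necessary when $m\le c/\varepsilon$ and $n\ge\sqrt{m/\varepsilon}$, for a small constant $c$ (Theorem 3). In this range the optimal exponent of $m$ therefore lies between $1/2$ and $3/4$. We do not determine it.

## 2 Preliminaries

Write $A\bullet B=\mathrm{Tr}(A^\top B)$, and let $\|\cdot\|$ and $\|\cdot\|_F$ be the spectral and Frobenius norms. Let $\mathcal P=\{X\succeq0:\mathrm{Tr}X=1\}$, and let $\Delta$ be the probability simplex in $\mathbb R^m$. The letters $c,C$ denote positive absolute constants.

The input consists of real symmetric $n\times n$ matrices with $\|A_i\|\le1$, numbers $|b_i|\le1$, and $\varepsilon\in(0,1)$, where $m,n\ge2$. The problem is

$$A_i\bullet X\le b_i\quad(i\in[m]),\qquad X\in\mathcal P.\tag{1}$$

An *$\varepsilon$-approximate solution* is an $X\in\mathcal P$ with $A_i\bullet X\le b_i+\varepsilon$ for all $i$. An *infeasibility certificate* is a $y\in\Delta$ with $\sum_i y_i(A_i-b_iI)\succ0$.

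A *product* is an evaluation of $v\mapsto(A_1v,\dots,A_mv)$. It takes $O(N)$ time, where $N$ is $n+m$ plus the total number of nonzero entries of the $A_i$. A *pass* is a batch of products whose vectors are all chosen before any of its answers is seen. We assume exact real arithmetic, Gaussian sampling, and exact linear algebra on matrices of size $\mathrm{poly}(m,\log(n/\varepsilon))$. The notation $\tilde O$ hides powers of $\log(nm/\varepsilon)$. These powers may depend on the fixed constant $\delta$, or on the recursion depth $\ell$ below.

**The dual matrix.** Set

$$\tau=\frac{\varepsilon}{12},\qquad L_i=\frac{(b_i+\varepsilon/2)I-A_i}{3},\qquad L(y)=\sum_i y_iL_i .$$

Then $\|L_i\|\le1$. Substitution shows the following.

- If $y\in\Delta$ and $L(y)\preceq\tau I$, then $y$ is an infeasibility certificate.
- If $X\in\mathcal P$ and $L_i\bullet X\ge-2\tau$ for all $i$, then $X$ is an $\varepsilon$-approximate solution.

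We use these published results.

**Fact 1 (cutting planes [Vai96]).** Let $0<\varrho<1$. There is an algorithm that repeatedly proposes a point $y\in\Delta$ and receives a half-space with $y$ on its boundary. After $O(m\log(m/\varrho))$ rounds, the intersection of the half-spaces with $\Delta$ contains no ball of radius $\varrho$ in the affine hull of $\Delta$. Its running time is polynomial in $m$ and $\log(1/\varrho)$.

**Fact 2 (Lanczos [KW92]).** For $M\succeq0$ and $\gamma,p\in(0,1)$, the Lanczos method uses $O(\gamma^{-1/2}\log(n/p))$ multiplications by $M$. With probability at least $1-p$ it returns a unit vector $x$ with $x^\top Mx\ge(1-\gamma)\lambda_{\max}(M)$.

**Fact 3 (exponentials [SV14]).** For $0<\xi<1/2$, some polynomial of degree $O\big(\sqrt{\max\{a,\log(1/\xi)\}\log(1/\xi)}\big)$ is within $\xi$ of $e^{-x}$ on $[0,a]$.

**Fact 4 (range finder [HMT11, Corollary 10.9]).** Let $F$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, and let $\Omega$ be standard Gaussian with $2k\ge8$ columns. Let $\Pi$ be the orthogonal projection onto the range of $F\Omega$. With probability at least $1-Ce^{-k}$,

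$$\|(I-\Pi)F\|\le C\Big(\sigma_{k+1}+\Big(\frac1k\sum_{j>k}\sigma_j^2\Big)^{1/2}\Big)\le \frac{2C\|F\|_F}{\sqrt k}.$$

**Fact 5 (Hanson–Wright [RV13]).** If $M$ is symmetric and $G$ is standard Gaussian with $k$ columns, then

$$\Pr\Big[\big|\tfrac1k\mathrm{Tr}(G^\top MG)-\mathrm{Tr}M\big|>u\Big]\le2\exp\Big(-ck\min\Big\{\frac{u^2}{\|M\|_F^2},\frac u{\|M\|}\Big\}\Big).$$

## 3 A recursive solver with shared cuts

For a subspace $Q\subseteq\mathbb R^n$, define the convex set

$$\Delta_Q=\{y\in\Delta:\ q^\top L(y)q\le-\tau\|q\|^2\ \text{ for all }q\in Q\}.$$

For $y\in\Delta_Q$, let $L_Q(y)$ be the Schur complement of the $Q$-block of $L(y)$. It is the symmetric operator on $Q^\perp$ given by

$$x^\top L_Q(y)x=\max_{q\in Q}\,(x+q)^\top L(y)(x+q).\tag{2}$$

If $U$ is an orthonormal basis of $Q$, the maximizing vector $x+q$ is

$$\hat x=x-U\big(U^\top L(y)U\big)^{-1}U^\top L(y)x,\tag{3}$$

and $L_Q(y)x=L(y)\hat x$. So once the matrices $U^\top L_iU$ are stored, a multiplication by $L_Q(y)$ costs two products, whatever the dimension of $Q$.

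**Definition 1.** A point $y$ is *$(Q,s)$-good* if $y\in\Delta_Q$ and $L_Q(y)\preceq sI$.

A $(\{0\},\tau)$-good point is an infeasibility certificate. The algorithm searches for one by enlarging $Q$ while relaxing $s$. Fix an integer $\ell\ge1$ and a number $1\le K\le\min\{m,1/\varepsilon\}$, and put

$$r=K^{1/\ell},\qquad s_j=\tau r^j\ \ (0\le j\le\ell),\qquad \eta=\frac1{4r},\qquad T=\lceil4r\ln(2n)\rceil .$$

For a failure probability $p$ chosen in Section 4, let

$$k=\Big\lceil Cr\sqrt m\,\log\frac{r}{\tau p}\Big\rceil .$$

For $j<\ell$, let $\pi_j$ be a polynomial with

$$|\pi_j(x)^2-e^x|\le\eta/4\quad\text{on}\quad J_j=\Big[-\frac{T}{2s_{j+1}},\ \ln(2n)+\eta T\Big].\tag{4}$$

The interval $J_j$ has length $O(\log n/s_j)$ and right endpoint $O(\log n)$. Applying Fact 3 to $e^{x/2}$, after a shift, gives $\deg\pi_j=O(\log(nr)/\sqrt{s_j})$.

> **Algorithm 1.** Refine$(j,Q)$
>
> 1. If $j=\ell$, return CoarseCut$(Q)$.
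> 2. Let $S=s_{j+1}$, and let $H_0=0$ on $Q^\perp$.
> 3. For $t=1,\dots,T$:
>    - Let $F=\pi_j(H_{t-1})$. Draw independent standard Gaussian matrices $\Omega$ and $G$, with $2k$ and $k$ columns in $Q^\perp$.
>    - Let $V\subseteq Q^\perp$ be the column span of $[\,F^2\Omega,\ FG\,]$.
>    - Set $y_t\leftarrow$ Refine$(j+1,\,Q\oplus V)$.
>    - Set $\bar y_t=\frac1t\sum_{u\le t}y_u$ and $H_t=\frac{t}{2S}L_Q(\bar y_t)$.
> 4. Return $\bar y_T$.

The operators $H_t$ and $F$ are only applied to vectors, and are never formed. The procedure CoarseCut$(Q)$, described in Section 3.1, either returns a $(Q,s_\ell)$-good point or halts the whole computation with an $\varepsilon$-approximate solution.

There are two kinds of *random steps*: the draws of $(\Omega,G)$ and the Lanczos runs inside CoarseCut. We will show that each fails with probability at most $p$, conditionally on the past.

**Theorem 1.** If no random step fails, then every call Refine$(j,Q)$ that returns gives a $(Q,s_j)$-good point.

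We first record what a recursive call guarantees to its caller. For $S>0$ and a $(Q,S)$-good point $y$, define

$$R(y)=\Big(I-\frac{L_Q(y)}{2S}\Big)^{-1}.$$

Then $0\prec R(y)\preceq2I$, so $\|R(y)-I\|\le1$.

**Lemma 1.** Let $Q$ be a subspace.

(a) On $\Delta_Q$ we have $L_Q(y)\succeq-I$, and $L_Q$ is convex in the semidefinite order.

(b) For $y,y'\in\Delta_Q$ we have $\|L_Q(y)-L_Q(y')\|\le2\tau^{-2}\|y-y'\|_1$.

(c) If $V\subseteq Q^\perp$ and $y$ is $(Q\oplus V,S)$-good, then $y$ is $(Q,S)$-good, and $v^\top R(y)v\le\|v\|^2$ for all $v\in V$.

*Proof.* (a) Take $q=0$ in (2) for the lower bound. Convexity holds because (2) is a maximum of linear functions of $y$.

(b) Let $x\in Q^\perp$ be a unit vector, and let $\hat x$ be its lift (3) at $y$. Then $\|\hat x\|^2\le1+\tau^{-2}$. By (2),

$$x^\top\big(L_Q(y)-L_Q(y')\big)x\le\hat x^\top L(y-y')\hat x\le2\tau^{-2}\|y-y'\|_1 .$$

Now exchange $y$ and $y'$.

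(c) We have $\Delta_{Q\oplus V}\subseteq\Delta_Q$. Write $x\in Q^\perp$ as $x_V+x'$, with $x_V\in V$ and $x'\perp Q\oplus V$. Comparing (2) for the two subspaces gives

$$x^\top L_Q(y)x\le x'^\top L_{Q\oplus V}(y)x'\le S\|x'\|^2 .$$

Hence $y$ is $(Q,S)$-good. For $v\in V$,

$$v^\top R(y)v=\max_{x\in Q^\perp}\Big\{2v^\top x-\|x\|^2+\frac{x^\top L_Q(y)x}{2S}\Big\}\le\max_{x_V\in V}\big\{2v^\top x_V-\|x_V\|^2\big\}=\|v\|^2.\qquad\square$$

The last inequality in (c) has no error term, although $S$ may be much larger than $\varepsilon$. To use it, we need a small subspace $V$ that represents a whole positive semidefinite matrix. The following lemma is the Hutch++ argument [MMMW21]. It is important here that the dimension grows only as the square root of $\log|\mathcal E|$.

**Lemma 2.** Let $F$ be symmetric, let $\mathcal E$ be a finite set of symmetric matrices of norm at most one, and let $0<u\le1$. Suppose that

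$$k\ge C\Big(u^{-1}\sqrt{\log(2|\mathcal E|/p)}+\log(2/p)\Big),$$

and form $V$ as in Algorithm 1. With probability at least $1-p$ there is a $Y\succeq0$, with range in $V$, such that

$$|(Y-F^2)\bullet E|\le u\,\mathrm{Tr}F^2\qquad\text{for all }E\in\mathcal E.$$

*Proof.* The case $F=0$ is trivial, so scale to $\|F\|_F=1$. Let $\Pi$ project onto the range of $F\Omega$, and put

$$Y=F\Pi F+\tfrac1kF(I-\Pi)GG^\top(I-\Pi)F .$$

The columns of $F\Pi$ lie in the range of $F^2\Omega$. Hence the range of $Y$ lies in $V$.

By Fact 4, $\|(I-\Pi)F\|\le C/\sqrt k$ with probability at least $1-p/2$. Fix such an $\Omega$. For $E\in\mathcal E$, the matrix $M=(I-\Pi)FEF(I-\Pi)$ satisfies

$$\|M\|\le\|(I-\Pi)F\|^2\le C^2/k,\qquad \|M\|_F\le\|(I-\Pi)F\|\,\|F\|_F\le C/\sqrt k .$$

Moreover, $(Y-F^2)\bullet E=\frac1k\mathrm{Tr}(G^\top MG)-\mathrm{Tr}M$. By Fact 5, this exceeds $u$ in absolute value with probability at most $2e^{-cu^2k^2}$. A union bound over $\mathcal E$ finishes the proof. $\square$

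The point $y_t$ is chosen after $V$ is known. We therefore need a guarantee that holds for all possible answers at once.

**Lemma 3.** Consider one iteration of Algorithm 1, and condition on everything before $\Omega$ and $G$ are drawn. With probability at least $1-p$, every $(Q\oplus V,S)$-good point $y$ satisfies

$$F^2\bullet R(y)\le(1+\eta)\,\mathrm{Tr}F^2 .\tag{5}$$

We say that the draw *fails* otherwise.

*Proof.* Let $\mathcal G$ be the set of $(Q,S)$-good points. Neither $\mathcal G$ nor $F$ depends on the draw. For $y,y'\in\mathcal G$, the resolvent identity, Lemma 1(b) and $S\ge\tau$ give

$$\|R(y)-R(y')\|\le\frac4{2S}\|L_Q(y)-L_Q(y')\|\le4\tau^{-3}\|y-y'\|_1 .$$

Let $\zeta=\eta\tau^3/24$. Choose a $\zeta$-net $\mathcal N\subseteq\mathcal G$ in the $\ell_1$ norm, with $|\mathcal N|\le(3/\zeta)^m$. Our choice of $k$ allows us to apply Lemma 2 with $u=\eta/2$ and

$$\mathcal E=\{I\}\cup\{R(y')-I:\ y'\in\mathcal N\}.$$

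The resulting $Y$ has $\mathrm{Tr}Y\le2\,\mathrm{Tr}F^2$. Every $y\in\mathcal G$ has a net point $y'$ with $\|R(y)-R(y')\|\le\eta/6$. Therefore

$$(F^2-Y)\bullet(R(y)-I)\le\tfrac\eta2\mathrm{Tr}F^2+\tfrac\eta6\big(\mathrm{Tr}F^2+\mathrm{Tr}Y\big)\le\eta\,\mathrm{Tr}F^2 .$$

If $y$ is $(Q\oplus V,S)$-good, then Lemma 1(c) gives $y\in\mathcal G$ and $Y\bullet(R(y)-I)\le0$. Adding the two inequalities proves (5). $\square$

*Proof of Theorem 1.* We use downward induction on $j$. The case $j=\ell$ is Lemma 4 below.

Let $j<\ell$. By induction each $y_t$ is $(Q\oplus V,S)$-good, and hence $(Q,S)$-good. In particular $\bar y_t\in\Delta_Q$, so $H_t$ is defined. Put $\Phi_t=\mathrm{Tr}\,e^{H_t}$. We prove by induction on $t$ that

$$\Phi_t+n\le2n(1+\eta)^t.\tag{6}$$

This holds at $t=0$. Assume it at $t-1$. Together with Lemma 1(a), it places the spectrum of $H_{t-1}$ in $J_j$. By (4), $\|F^2-e^{H_{t-1}}\|\le\eta/4$.

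Let $Z=L_Q(y_t)/(2S)$. Convexity of $L_Q$ gives $H_t\preceq H_{t-1}+Z$. Also $e^Z\preceq R(y_t)$, because $e^x\le1/(1-x)$ for $x<1$. Monotonicity of the trace exponential, the Golden–Thompson inequality and (5) now give

$$\begin{aligned}
\Phi_t&\le e^{H_{t-1}}\bullet e^Z\le e^{H_{t-1}}\bullet R(y_t)\\
&\le F^2\bullet R(y_t)+\eta n/2\\
&\le(1+\eta)(\Phi_{t-1}+\eta n/4)+\eta n/2\\
&\le(1+\eta)\Phi_{t-1}+\eta n .
\end{aligned}$$

This proves (6). At $t=T$ we obtain

$$\lambda_{\max}\big(L_Q(\bar y_T)\big)\le\frac{2S}T\big(\ln(2n)+\eta T\big)\le\frac S{2r}+\frac S{2r}=s_j.\qquad\square$$

### 3.1 Cutting with coarse eigenvector computations

All calls to CoarseCut share a single run of the algorithm of Fact 1, which is never restarted. Let $y$ be its current proposal. A *cut vector* is a unit vector $w$ with $w^\top L(y)w\ge-\tau$.

To *cut with $w$*, append it to the list $w_1,w_2,\dots$ of all cut vectors so far. Then solve a linear program to test whether some convex combination $X$ of the matrices $w_aw_a^\top$ has $L_i\bullet X\ge-2\tau$ for all $i$. If so, halt with $X$. Otherwise supply the half-space

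$$\{z:\ w^\top L(z)w\le w^\top L(y)w\}$$

and obtain the next proposal. This half-space is proper: if $w^\top L(z)w$ were constant on $\Delta$, then $X=ww^\top$ would have passed the test.

> **Procedure** CoarseCut$(Q)$. Repeat the following, with $y$ the current proposal.
>
> 1. If $y\notin\Delta_Q$, cut with a top eigenvector of the $Q$-block of $L(y)$, and go to the next repetition.
> 2. Run Lanczos on $I+L_Q(y)$ with $\gamma=s_\ell/4$, obtaining a unit vector $x\in Q^\perp$.
> 3. If $x^\top L_Q(y)x\ge0$, cut with $\hat x/\|\hat x\|$. Otherwise return $y$.

If $Q=\mathbb R^n$, steps 2 and 3 simply return $y$. A Lanczos run *fails* if the conclusion of Fact 2 does not hold.

**Lemma 4.** Every vector used in steps 1 and 3 is a cut vector. If its last Lanczos run does not fail, the point returned by CoarseCut$(Q)$ is $(Q,s_\ell)$-good.

*Proof.* The first claim follows from the definition of $\Delta_Q$ and from $\hat x^\top L(y)\hat x=x^\top L_Q(y)x$.

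For the second, $I+L_Q(y)\succeq0$ by Lemma 1(a), and $s_\ell=\tau K\le1/12$. If $\lambda_{\max}(L_Q(y))>s_\ell$, then

$$1+x^\top L_Q(y)x\ge(1-s_\ell/4)(1+s_\ell)>1,$$

and $y$ is not returned. $\square$

**Lemma 5.** All calls to CoarseCut together make $O(m\log(m/\varepsilon))$ cuts.

*Proof.* Suppose that the computation has not halted after cutting with $w_1,\dots,w_h$. By linear programming duality, some $z\in\Delta$ has $w_a^\top L(z)w_a<-2\tau$ for all $a\le h$.

Each point $z'$ of the simplex $(1-\tau/2)z+(\tau/2)\Delta$ has $\|L(z')-L(z)\|\le\tau$. Hence $w_a^\top L(z')w_a<-\tau$ for all $a$, and $z'$ lies in every half-space supplied so far. This simplex contains a ball of radius $c\tau/m$. Fact 1 now bounds $h$. $\square$

## 4 Solving general SDPs

> **Algorithm 2.** DeflatedSDP
>
> 1. Start the cutting plane method and call Refine$(0,\{0\})$.
> 2. If the call returns $y$, output $y$ as an infeasibility certificate.
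> 3. If it halts with $X$, reduce the rank of $X$ while preserving $\mathrm{Tr}X$ and all the values $A_i\bullet X$. Output the result in factored form.

Step 3 is the Barvinok–Pataki reduction. As long as the rank $\rho$ satisfies $\rho(\rho+1)/2>m+1$, some nonzero symmetric matrix supported on the range of $X$ is orthogonal to $I,A_1,\dots,A_m$. Moving along it until an eigenvalue vanishes lowers the rank. This uses only the products with the cut vectors.

**Theorem 2.** Fix $\delta>0$. With probability at least $9/10$, Algorithm 2 outputs an infeasibility certificate for (1), or an $\varepsilon$-approximate solution of rank at most $\sqrt{2m+2}$. For suitable $\ell$ and $K$ its cost is as follows.

(a) If $m\le1/\varepsilon^2$, it uses $\tilde O(m^{3/4+\delta}/\sqrt\varepsilon)$ products and runs in time

$$\tilde O\Big(\frac{m^{3/4+\delta}\,(N+n\sqrt m)}{\sqrt\varepsilon}+n\,m^{O(1)}\Big).$$

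(b) If $m\le1/\varepsilon$, it can instead use $\tilde O(m^{1/2+\delta}/\sqrt\varepsilon)$ passes, each with $\tilde O(m^{1/2+\delta})$ products.

*Proof.* The calls at level $j<\ell$ perform at most $T^{j+1}=\tilde O(r^{j+1})$ iterations in total. There are at most $T^\ell=\tilde O(K)$ calls to CoarseCut. Each Lanczos run ends in a cut or a return. By Lemma 5 and $K\le m$, the number of random steps is therefore at most some $B=\tilde O(m)$ that does not depend on $p$. Take $p=1/(10B)$. Correctness then follows from Theorem 1, and $k=\tilde O(r\sqrt m)$.

An iteration at level $j$ applies $F$ to $O(k)$ vectors, in two consecutive blocks. One more pass updates the stored matrices $U^\top L_iU$. The iteration thus takes $\tilde O(1/\sqrt{\varepsilon r^j})$ passes of $O(k)$ products each. Over all levels $j<\ell$, the number of these passes is

$$\tilde O\Big(\sum_{j<\ell}\frac{r^{j+1}}{\sqrt{\varepsilon r^j}}\Big)=\tilde O\Big(\sqrt{\frac{rK}\varepsilon}\Big).$$

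Each of the $\tilde O(m)$ Lanczos runs takes $\tilde O(1/\sqrt{\varepsilon K})$ products, and each cut takes $O(1)$ more. In total,

$$\text{passes}=\tilde O\Big(\frac{\sqrt{rK}+m/\sqrt K}{\sqrt\varepsilon}\Big),\qquad
\text{products}=\tilde O\Big(\frac{r^{3/2}\sqrt{mK}+m/\sqrt K}{\sqrt\varepsilon}\Big).\tag{7}$$

Let $\ell=\lceil2/\delta\rceil$. For (a), take $K=\sqrt m\le1/\varepsilon$, so that $r\le m^{\delta/4}$. Then (7) gives $\tilde O(m^{3/4+3\delta/8}/\sqrt\varepsilon)$ products. For (b), take $K=m\le1/\varepsilon$, so that $r\le m^{\delta/2}$.

It remains to bound the time in (a). Every subspace $Q$ has dimension at most $3k\ell$. By (3), a multiplication by $L_Q(y)$ takes $O(N+nk\ell)=\tilde O(N+nm^{1/2+\delta/4})$ time, once the $Q$-block at $y$ has been inverted. For $\pi_j$ we may use a Chebyshev interpolant of $e^{x/2}$. This loses only a logarithmic factor in accuracy, and its coefficients take nearly linear time in the degree to compute.

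The other work consists of orthogonalization, forming and factoring the $Q$-blocks, the cutting plane updates, the linear programs, and the rank reduction. It takes $\tilde O(nm^{O(1)})$ time in total. $\square$

## 5 A lower bound on the number of products

**Theorem 3.** There is a constant $c>0$ such that the following holds whenever $4\le m\le c/\varepsilon$ and $n\ge\sqrt{m/\varepsilon}$. Suppose that a randomized algorithm accesses the $A_i$ only through products. Suppose also that on every feasible instance of (1) it outputs an $\varepsilon$-approximate solution, of any rank, with probability at least $2/3$. Then it uses at least $c\sqrt{m/\varepsilon}$ products in the worst case.

The instance encodes about $\sqrt m$ linear systems with a common Gaussian matrix. Conditioning such a matrix on adaptive queries is the method of [SAR18, BHSW20]. For a single linear system, see also [DEM26]. The notation below is local to this section.

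*Proof.* Let $\kappa=e^{240}$, $k=\lfloor\sqrt m/2\rfloor$ and $d=\lfloor k/(100\sqrt{\kappa\varepsilon})\rfloor$. For small enough $c$ we have $d\ge1000k$, $k^2\varepsilon\le1/80$ and $n\ge d+2k+2$. We show that $q=\lfloor d/2\rfloor$ products do not suffice.

**The instance.** Let $G$ be a standard Gaussian $d\times(d+k+1)$ matrix, and let $E$ consist of the first $k$ columns of $I_d$. Split $x\in\mathbb R^n$ into $w\in\mathbb R^k$, $z\in\mathbb R^{d+k+1}$ and the remaining coordinates. Define $Bx=Gz-\sqrt k\,Ew$. The constraints are

$$\frac{B^\top B}{10d}\bullet X\le0,\qquad X_{ab}=\frac{\mathbf 1[a=b]}{40k}\quad(1\le a\le b\le k).$$

These are $k^2+k+1\le m$ inequalities, and we pad with trivial ones. With probability at least $1-e^{-d/3}$ we have $\|G\|\le3\sqrt d$, and then all constraint matrices have norm at most one.

Let $Z=\sqrt k\,G^\top(GG^\top)^{-1}E$. The inverse Wishart mean is $\mathbb E(GG^\top)^{-1}=I/k$, so $\mathbb E\|Z\|_F^2=k$. With probability at least $38/39$, the matrix

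$$\frac1{40k}\begin{pmatrix}I\\Z\end{pmatrix}\begin{pmatrix}I\\Z\end{pmatrix}^{\!\top}$$

has trace at most one. Putting the remaining trace on an unused coordinate gives a feasible point. Hence the algorithm succeeds on this random instance with probability more than $0.6$. Fix its internal randomness so that this remains true.

Let $X_w$ be the leading $k\times k$ block of the output $X$. On success,

$$X_w\succeq\Big(\frac1{40k}-k\varepsilon\Big)I\succeq\frac I{80k},\qquad B^\top B\bullet X\le10d\varepsilon.\tag{8}$$

**What the products reveal.** Let $V_0=\{0\}$ and $U_0=\mathrm{range}(E)$, and reveal $G^\top E$. At query $j$, choose a unit vector $v_j\perp V_{j-1}$ such that $V_j=V_{j-1}+\mathbb Rv_j$ contains the $z$-part of the query. Reveal $Gv_j$. Write its component orthogonal to $U_{j-1}$ as $\alpha_ju_j$, with $\alpha_j>0$ and $\|u_j\|=1$. Reveal $G^\top u_j$, and set $U_j=U_{j-1}+\mathbb Ru_j$. This determines the answer to the query, and $GV_j\subseteq U_j$.

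Conditionally on the data revealed through step $j$, the block of $G$ from $V_j^\perp$ to $U_j^\perp$ is standard Gaussian. This follows by induction from rotation invariance, since each step reveals one column of the unknown block and then one row of the rest. In particular,

$$G^\top u_j=\alpha_jv_j+\xi_j .$$

Given the past, $\alpha_j^2$ is chi-squared with $d-k-j+1$ degrees of freedom, and $\xi_j$ is an independent standard Gaussian vector in $V_j^\perp$.

**A potential function.** Let $Y_0=E$, and define

$$W_j=G^\top Y_j,\qquad h_j=W_{j-1}^\top v_j,\qquad Y_j=Y_{j-1}-u_jh_j^\top/\alpha_j .$$

Then $W_j=W_{j-1}-v_jh_j^\top-\xi_jh_j^\top/\alpha_j$. By induction, the columns of $Y_j$ lie in $U_j$, the columns of $W_j$ lie in $V_j^\perp$, and $Y_j^\top E=I$.

We have $\mathbb E\,\alpha_j^{-2}=1/(d-k-j-1)$ and $\mathbb E\|\xi_j\|^2=d+k+1-j$. Therefore

$$\begin{aligned}
\mathbb E[Y_j^\top Y_j\mid\text{past}]&=Y_{j-1}^\top Y_{j-1}+\frac{h_jh_j^\top}{d-k-j-1},\\
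\mathbb E[W_j^\top W_j\mid\text{past}]&=W_{j-1}^\top W_{j-1}+\frac{(2k+2)\,h_jh_j^\top}{d-k-j-1}.
\end{aligned}$$

Let $\Psi_j=I+\frac kdY_j^\top Y_j+\frac1dW_j^\top W_j$. For $j\le q$ the denominators above are at least $d/4$, so

$$\mathbb E[\Psi_j\mid\text{past}]\preceq\Psi_{j-1}+\frac{20k}d\cdot\frac{h_jh_j^\top}d .$$

The matrix $h_jh_j^\top/d$ has rank at most one and is dominated by $\Psi_{j-1}$. By concavity of $\ln\det$, each step thus raises $\mathbb E\ln\det\Psi_j$ by at most $20k/d$. Since $\mathbb E\Psi_0\preceq3I$, we get $\mathbb E\ln\det\Psi_q\le12k$.

As $\Psi_q\succeq I$, Markov's inequality gives $\ln\det\Psi_q\le120k$ with probability at least $0.9$. In that event, at least $k/2$ eigenvalues of $\Psi_q$ are at most $\kappa$. Let $P$ project onto their eigenvectors. Then $\|Y_qP\|^2\le\kappa d/k$ and $\|W_qP\|^2\le\kappa d$.

**The contradiction.** Let $z^\perp$ be the component of $z$ in $V_q^\perp$. For every $x$ we have $Y_q^\top Bx=W_q^\top z^\perp-\sqrt k\,w$. Hence

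$$k\|Pw\|^2\le\frac{2\kappa d}k\|Bx\|^2+2\kappa d\,\|z^\perp\|^2.\tag{9}$$

Write the output as $X=\sum_ax_ax_a^\top$, with the $x_a$ determined by the revealed data. The component of $Bx_a$ in $U_q^\perp$ is the unrevealed Gaussian block applied to $z_a^\perp$. The sum of the squared norms of these components is a nonnegative combination of chi-squared variables with $d-k-q\ge d/4$ degrees of freedom. Its mean is $(d-k-q)\sum_a\|z_a^\perp\|^2$. By Chebyshev's inequality, it is at least half its mean with probability at least $1-32/d$. In that event,

$$d\sum_a\|z_a^\perp\|^2\le8\,B^\top B\bullet X .$$

These two events and success hold together with positive probability. Summing (9) over $a$ and using (8) then gives

$$\frac k{160}\le k\,P\bullet X_w\le\Big(\frac{2\kappa d}k+16\kappa\Big)B^\top B\bullet X\le\frac{40\kappa d^2\varepsilon}k\le\frac k{250},$$

which is impossible. $\square$

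## 6 Quantum state tomography with few measurements

The application in [Haz08] is Aaronson's formulation of quantum state learning [Aar07]. We are given measurement operators $0\preceq E_i\preceq I$, observed values $b_i\in[0,1]$ and a tolerance $\theta\in[0,1]$. We seek a density matrix $X$ with $|E_i\bullet X-b_i|\le\theta$ for all $i\in[m]$. The dimension $n$ is exponential in the number of qubits, and $m$ can be much smaller than $n$.

This is an instance of (1) with $2m$ constraints, after right-hand sides above one are truncated. Hermitian data are handled by identifying $\mathbb C^n$ with $\mathbb R^{2n}$. Reading the columns of a real factor as complex vectors preserves the trace and all constraint values, and does not increase the rank.

**Corollary 1.** Fix $\delta>0$. Suppose that a consistent state exists and that $2m\le1/\varepsilon^2$. With probability at least $9/10$, Algorithm 2 finds a state of rank $O(\sqrt m)$ with tolerance $\theta+\varepsilon$, using $\tilde O(m^{3/4+\delta}/\sqrt\varepsilon)$ products.

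For dense operators, the bound on passes gives a larger saving. Multiplying an $n\times n$ matrix by $n^{0.17}$ vectors takes only $n^{2+o(1)}$ operations [Cop82].

**Corollary 2.** Fix $0<\delta\le1/8$. Suppose that a consistent state exists and that $2m\le\min\{1/\varepsilon,\,n^{1/4}\}$. Then the output of Corollary 1 can be obtained, with the same probability, in time

$$\tilde O\Big(\Big(\frac{m^{1/2+\delta}}{\sqrt\varepsilon}+m^2\Big)n^{2+o(1)}+n\,m^{O(1)}\Big).$$

*Proof.* Use Theorem 2(b). The algorithm multiplies by $L(y)$ at only $\tilde O(m)$ distinct points $y$. Form each of these matrices explicitly, in $O(mn^2)$ time.

All blocks of vectors, and all bases of the subspaces $Q$, have $\tilde O(m^{5/8})\le\tilde O(n^{0.17})$ columns. So applying $L_Q(y)$ to a block takes $\tilde O(n^{2+o(1)})$ time. The individual matrices $L_i$ are needed only for the $\tilde O(m)$ cuts and the $\tilde O(m)$ updates of $U^\top L_iU$. Each of these takes $\tilde O(mn^{2+o(1)})$ time. The remaining work is bounded as in Theorem 2. $\square$

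For the cutting plane method with a Lanczos oracle, the corresponding $\varepsilon$-dependent term is $\tilde O(mn^2/\sqrt\varepsilon)$. Our bounds hide additional factors that are logarithmic in $n$, or $n^{o(1)}$ in Corollary 2. The improvement therefore requires $m$ to be large compared with those factors.
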